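# ADMM without correction for m separable operators: a deterministic adaptive order with an O(1/t) rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The direct extension of the alternating direction method of multipliers (ADMM) to three or more blocks can diverge. The usual remedies correct its output, alter its subproblems, or randomize it. We show that it suffices to choose the order of its steps adaptively. Each step minimizes the augmented Lagrangian exactly in one block, the last block is followed by the unit multiplier update, and the penalty is any fixed positive number. A deterministic rule selects the next block from inner products of known vectors. With two blocks the method is the classical ADMM. For every separable convex problem with a saddle point and solvable subproblems, the multipliers converge, the residuals vanish, and the objective values tend to the optimum. After $t$ subproblems the averaged iterate has objective error and infeasibility $O(1/t)$. For $m$ blocks the infeasibility bound is of order $m^{3/2}/t$. In high dimension, no deterministic method that accesses the blocks only through their subproblems can improve this order.

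**Keywords:** Alternating direction method of multipliers, separable convex programming, update order, derandomization, convergence rate

## 1 Introduction

Consider the separable convex problem

$$\min\Big\{\theta(x)=\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^mA_ix_i=b,\ x_i\in\mathcal X_i\Big\},\tag{1.1}$$

where $m\ge2$, the $\theta_i$ are closed proper convex functions, the $\mathcal X_i$ are closed convex sets, and the matrices $A_i$ have $N$ rows. Fix $\beta>0$. We call the following operation *move $i$*:

$$\begin{aligned}&x_i\leftarrow\operatorname{Argmin}\Big\{\theta_i(y)-\langle\lambda,A_iy\rangle+\tfrac\beta2\Big\|A_iy+\sum_{j\ne i}A_jx_j-b\Big\|^2\ \Big|\ y\in\mathcal X_i\Big\};\\&\text{if } i=m,\text{ then also }\ \lambda\leftarrow\lambda-\beta\Big(\sum_jA_jx_j-b\Big).\end{aligned}\tag{1.2}$$

For $m=2$, alternating the two moves is ADMM [6, 8], which has an ergodic $O(1/t)$ rate [12]. For $m\ge3$, repeating the moves $1,\dots,m$ is the *direct extension* of ADMM.

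He [10] treats $m=3$ with $A_2=A_3=I$. He adds $x_3^k-x_3^{k+1}$ to $x_2^{k+1}$ after each cycle and proves an ergodic $O(1/t)$ rate. The appendix of [10] traces the difficulty with the uncorrected method to a multiple of

$$\langle x_3^{k+1}-x_3^*,\ x_2^{k+1}-x_2^k\rangle,\tag{1.3}$$

whose sign is unknown. The direct extension can indeed diverge [3]. Xu and Wang [21] show that it can fail even when all three matrices are identities. They also show that, for an identity third block, no problem-independent interval of small multiplier steps restores convergence.

The known convergent schemes each give up something. Some correct the iterates [10, 11] or add proximal terms. Others assume strong convexity and restrict $\beta$ [9], or assume an error bound and use a small problem-dependent multiplier step [13]. Random permutation of the blocks gives convergence in expectation for linear systems [19].

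Two works are closest to ours. Gao, Xu and Zhang [7] sample blocks at random, shorten the multiplier step, and obtain an $O(1/t)$ rate in expectation for general convex problems. Eckstein and Silva [5] give a deterministic test for ending the inner iterations of the method of multipliers. Their theory does not bound the total number of inner iterations.

We prove that **the moves (1.2), unchanged and taken in a deterministic adaptive order, solve (1.1) at the ergodic rate $O(1/t)$**, where $t$ counts every subproblem. We assume only that a saddle point exists and that the subproblems have minimizers. The rule uses no problem constants and solves no trial subproblems. For three blocks it makes one binary decision per move. To our knowledge, this is the first deterministic guarantee of this kind for $m\ge3$.

The starting point is that a term such as (1.3) is affine in the unknown solution. We construct an energy whose change under each move is a term of this kind, up to a computable quadratic error. Its coefficient is known *before* the move. A weighted average of these terms over the possible moves is nonpositive. An auxiliary vector then stands in for the unknown solution when the moves are compared.

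Several ingredients have precedents. Replacing a random choice by the minimization of a computable bound follows Blackwell [2] and Raghavan [17]. Our auxiliary sequence is of the type used as a proof device in [16], and the test of [5] also uses an auxiliary vector. Selection by inner products appears in projective splitting [14] and in the ordering of stochastic gradients [15]. Outdated subgradients are measured much as in SAGA [4]. Our lower bound adapts a construction of Woodworth and Srebro [20].

Section 2 records the optimality conditions. Section 3 states the method and proves its contraction property and convergence. Section 4 gives the ergodic rate and the matching lower bound. Section 5 treats non-ergodic rates, and Section 6 concludes. The appendix determines when the method can coincide with the direct extension.

## 2 Variational characterization of solutions and moves

A pair $(x^*,\lambda^*)$ is a saddle point if $x^*$ is feasible and

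$$\theta_i(y)-\theta_i(x_i^*)\ge\langle\lambda^*,A_iy-A_ix_i^*\rangle\qquad\forall y\in\mathcal X_i,\quad i=1,\dots,m.\tag{2.1}$$

We assume throughout that a saddle point exists and that the subproblems in (1.2) have minimizers. Any minimizer may be used. Write $\theta^*=\theta(x^*)$.

Replacing $\theta_i$ by $\theta_i/\beta$ and $\lambda$ by $\lambda/\beta$ reduces (1.2) to the case $\beta=1$. We use this scaling, also in the definition of the method, unless $\beta$ appears explicitly. Put

$$n=m-1,\qquad u_i=A_ix_i,\qquad r=\sum_iu_i-b.$$

From an arbitrary starting point $(x^{\rm in},\lambda^{\rm in})$, we first perform the moves $1,\dots,m$ once. The result is the state at time $0$. The state at time $t$ is reached after $t$ further moves, and a superscript $+$ denotes a value after the next move.

Let $g_i$ be the value of $\lambda-r$ just after the latest minimization in block $i$. For $i=m$ it is taken before the multiplier update, so $g_m=\lambda$ in every state. The optimality condition for (1.2) is

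$$\theta_i(y)-\theta_i(x_i)\ge\langle g_i,A_iy-u_i\rangle\qquad\forall y\in\mathcal X_i.\tag{2.2}$$

Define

$$e_i=\lambda-g_i,\qquad d_i=e_i-r,\qquad R^2=\|r\|^2+\frac1n\sum_{j\le n}\|e_j\|^2 .$$

By (2.2), $R$ is a computable residual for the optimality conditions, and $R=0$ implies that $(x,\lambda)$ is a saddle point.

Let $\ell$ be the index of the latest move, and put $S=\sum_{j\ne\ell}\|e_j\|^2$. We always have $e_m=0$ and $d_m=-r$. If $\ell\le n$, then $e_\ell=r$ and $d_\ell=0$. Hence

$$R^2\le2\|r\|^2+S/n.\tag{2.3}$$

**Lemma 2.1** *Under move $i$, with $\delta=u_i^+-u_i$, we have*

$$u_i^++g_i^+=u_i+\lambda-r=u_i+g_i+d_i,\tag{2.4}$$

$$\langle g_i,\delta\rangle\le\theta_i(x_i^+)-\theta_i(x_i)\le\langle g_i^+,\delta\rangle,\tag{2.5}$$

*and $\|\delta\|^2+\|g_i^+-g_i\|^2\le\|d_i\|^2$. In particular, move $m$ gives $r^+=\lambda-\lambda^+$ and $\|r^+\|\le\|r\|$.*

**Proof.** Equation (2.4) follows from $g_i^+=\lambda-r-\delta$. Applying (2.2) before and after the move gives (2.5). Thus $\delta$ and $g_i^+-g_i$ have a nonnegative inner product, and their sum is $d_i$. □

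## 3 The proposed method and its contraction property

The method keeps an auxiliary vector $p=(p_1,\dots,p_m)$ and a scalar *budget* $B\ge0$. They serve only to choose the order and never enter a subproblem. Set

$$h_j=u_j\ \ (j\le n),\qquad h_m=4(u_m+\lambda),\qquad\eta_j=\eta=\frac1{200n}\ \ (j\le n),\qquad\eta_m=\frac15 .$$

Define a probability vector $\pi$ by

$$\pi_\ell=0,\qquad\pi_j=a\ \ (j\le n,\ j\ne\ell),\qquad\pi_m=a/4\ \ (\text{if }\ell\ne m).$$

Thus $a=1/n$ if $\ell=m$, and $a=1/(n-\frac34)$ otherwise. In both cases $a\ge1/n$. The *score* of move $j$ is

$$s_j=\langle d_j,h_j-p_j\rangle+k_j,\qquad k_j=\begin{cases}-6\eta\|e_j\|^2,&j\le n,\\[2pt]\frac{17}5\|r\|^2+8\eta S,&j=m,\end{cases}\tag{3.1}$$

and the mean score is $\bar s=\sum_j\pi_js_j$.

> **The proposed method.** Let $p^0$ be the value of $h$ at the starting point, and choose $B^0\ge0$. After the initial cycle, repeat the following.
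>
> 1. Choose $i\ne\ell$ with $s_i-\bar s\le B$.
> 2. Using the quantities of the current state, set
> $$B^+=B-(s_i-\bar s),\qquad p_j^+=p_j-\eta_j(\mathbf 1_{j=i}-\pi_j)\,d_j\quad(1\le j\le m).\tag{3.2}$$
> 3. Perform move $i$.

An index minimizing $s_i$ over $i\ne\ell$ always passes the test in step 1. Taking the first such index is the *greedy rule*, for which $B^0=0$ suffices. The *lazy rule* takes the cyclic successor of $\ell$ when it passes the test, and the greedy index otherwise. Our results hold for every choice allowed by step 1.

For $m=2$ only one move is available, and the method is ADMM. In general, a selection costs $O(mN)$ arithmetic operations. The numerical constants have not been optimized.

### 3.1 Properties of a single move

Fix a saddle point and put $u_i^*=A_ix_i^*$. Let $h^*$ be the value of $h$ at this point. Write

$$\hat u_i=u_i-u_i^*,\quad\hat g_i=g_i-\lambda^*,\quad\hat\lambda=\lambda-\lambda^*,\quad\hat h=h-h^*,\quad w=\hat u_m+\hat\lambda,$$

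$$F_i=\theta_i(x_i)-\theta_i(x_i^*)-\langle\lambda^*,\hat u_i\rangle,\qquad G_i=\langle\hat g_i,\hat u_i\rangle,\qquad G=\sum_iG_i .$$

By feasibility of $x^*$, (2.1) and (2.2),

$$r=\sum_i\hat u_i,\qquad0\le F_i\le G_i.\tag{3.3}$$

The energy is

$$V=\sum_{j\le n}\Big(\tfrac12\|\hat u_j\|^2+G_j\Big)+2\|w\|^2+M+\frac1n\Big(\Phi+\mathbf 1_{\ell=m}\langle r,w\rangle\Big),\tag{3.4}$$

where

$$M=F_m+\tfrac12\|\hat\lambda-r\|^2-\tfrac12\|\hat\lambda\|^2,\qquad\Phi=G_m-F_m+\tfrac12\|\hat\lambda\|^2\ge0 .$$

**Lemma 3.1** *In every state,*

$$V\ge\tfrac12\sum_{j\le n}\|\hat u_j\|^2+\|w\|^2\qquad\text{and}\qquad\|w\|^2\ge\|\hat u_m\|^2+\|\hat\lambda\|^2.\tag{3.5}$$

**Proof.** The second inequality follows from $G_m\ge0$. With $g=\hat\lambda-r$, it gives $M\ge\frac12\|g\|^2-\frac12\|w\|^2$. Since $\langle\hat\lambda,w\rangle=G_m+\|\hat\lambda\|^2\ge0$, we also have

$$\langle r,w\rangle\ge-\langle g,w\rangle\ge-\tfrac12\|g\|^2-\tfrac12\|w\|^2 .$$

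Substitute these bounds in (3.4) and use $n\ge1$. □

**Lemma 3.2** *Under any move $i\ne\ell$,*

$$V^+-V\le\langle d_i,\hat h_i\rangle-\sum_j\pi_j\langle d_j,\hat h_j\rangle-a\big(\|r\|^2+G\big)+3\,\mathbf 1_{i=m}\|r\|^2,\tag{3.6}$$

*with equality if $i\le n$.*

**Proof.** We first compute the weighted sum. From $d_j=\hat\lambda-r-\hat g_j$ and (3.3),

$$\sum_{j\le n}\langle d_j,\hat u_j\rangle=\langle\hat\lambda-r,\ r-\hat u_m\rangle-\sum_{j\le n}G_j=\langle r,w\rangle-\|r\|^2-G.\tag{3.7}$$

Moreover $\langle d_m,\hat h_m\rangle=-4\langle r,w\rangle$, and $d_\ell=0$ if $\ell\le n$. Therefore

$$\sum_j\pi_j\langle d_j,\hat h_j\rangle=-a\big(\|r\|^2+G\big)+\frac{\mathbf 1_{\ell=m}}n\langle r,w\rangle.\tag{3.8}$$

Let $i\le n$ and $g=\hat\lambda-r$. The move leaves $\hat\lambda$, $w$, $F_m$ and $\Phi$ unchanged, and $g^+=\hat g_i^+$. By (2.4), $\hat u_i^++g^+=\hat u_i+g$. Squaring gives

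$$\tfrac12\|\hat u_i^+\|^2+G_i^++\tfrac12\|g^+\|^2=\tfrac12\|\hat u_i\|^2+G_i+\tfrac12\|g\|^2+\langle d_i,\hat u_i\rangle .$$

Thus $V^+-V=\langle d_i,\hat h_i\rangle-\mathbf 1_{\ell=m}\langle r,w\rangle/n$. By (3.8), this is (3.6) with equality.

Now let $i=m$, so that $\ell\ne m$. Put $\delta=u_m^+-u_m=r^+-r$. By (2.4), $w^+=w-r$, and so

$$2\|w^+\|^2-2\|w\|^2=\langle d_m,\hat h_m\rangle+2\|r\|^2 .$$

By (2.5), $\langle\hat\lambda,\delta\rangle\le F_m^+-F_m\le\langle\hat\lambda^+,\delta\rangle$. The upper bound and Lemma 2.1 give

$$\begin{aligned}M^+-M&\le\langle\hat\lambda^+,\delta-r^+\rangle+\langle\hat\lambda,r\rangle+\tfrac12\big(\|r^+\|^2-\|r\|^2\big)\\&=\langle r^+,r\rangle+\tfrac12\big(\|r^+\|^2-\|r\|^2\big)\le\|r\|^2 .\end{aligned}$$

The lower bound gives

$$\Phi^+-\Phi\le\langle\lambda^+-\lambda,\hat u_m^+\rangle+\tfrac12\|\hat\lambda^+\|^2-\tfrac12\|\hat\lambda\|^2=-\langle r^+,w^+\rangle-\tfrac12\|r^+\|^2 .$$

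The first term on the right cancels the term $\langle r^+,w^+\rangle$ that enters (3.4) after the move. Hence $V^+-V\le\langle d_m,\hat h_m\rangle+3\|r\|^2$. By (3.8), this is (3.6). □

### 3.2 Selection and the contractive property

The first two terms on the right of (3.6) play the role of (1.3). They cannot be evaluated, because they contain $h^*$. The update of $p$ removes this dependence. Define

$$\|p\|_H^2=\sum_j\frac{\|p_j\|^2}{\eta_j},\qquad\mathcal E=V+8\eta S+\tfrac12\|p-h^*\|_H^2+B .$$

All four terms of $\mathcal E$ are nonnegative.

**Theorem 3.1** *For every saddle point, and for any current $p$ and $B\ge0$, a step of the proposed method satisfies*

$$\mathcal E^+\le\mathcal E-\frac1n\Big(G+\frac{R^2}{100}\Big)-\frac12\|p^+-p\|_H^2.\tag{3.9}$$

**Proof.** By (3.2),

$$\begin{aligned}&\tfrac12\|p^+-h^*\|_H^2-\tfrac12\|p-h^*\|_H^2+\tfrac12\|p^+-p\|_H^2\\&\qquad=-\langle d_i,p_i-h_i^*\rangle+\sum_j\pi_j\langle d_j,p_j-h_j^*\rangle+\|p^+-p\|_H^2.\end{aligned}\tag{3.10}$$

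Since $(\mathbf 1_{j=i}-\pi_j)^2\le\mathbf 1_{j=i}+\pi_j$, we have

$$\|p^+-p\|_H^2\le\eta_i\|d_i\|^2+\sum_j\pi_j\eta_j\|d_j\|^2.\tag{3.11}$$

Next we estimate $S^+$. If $i\le n$, then

$$S^+=S+\|e_\ell\|^2-\|e_i\|^2\le S+\|r\|^2-\|e_i\|^2 .$$

If $i=m$, then

$$S^+=\sum_{j\le n}\|e_j-r^+\|^2\le2\big(S+\|r\|^2\big)+2n\|r\|^2\le2S+4n\|r\|^2 .$$

In both cases it follows that

$$3\,\mathbf 1_{i=m}\|r\|^2+8\eta(S^+-S)+\eta_i\|d_i\|^2\le k_i+10\eta\|r\|^2.\tag{3.12}$$

For $i\le n$ this uses $\|d_i\|^2\le2\|e_i\|^2+2\|r\|^2$. For $i=m$ it uses $3+\frac4{25}+\frac15\le\frac{17}5$.

Now add (3.6) and (3.10). The vector $h^*$ cancels, and the inner products combine to

$$\langle d_i,h_i-p_i\rangle-\sum_j\pi_j\langle d_j,h_j-p_j\rangle=(s_i-\bar s)-k_i+\sum_j\pi_jk_j .$$

The update of $B$ cancels $s_i-\bar s$. With (3.11) and (3.12), we obtain

$$\mathcal E^+-\mathcal E+\tfrac12\|p^+-p\|_H^2\le-a\big(\|r\|^2+G\big)+10\eta\|r\|^2+\sum_j\pi_j\big(k_j+\eta_j\|d_j\|^2\big).$$

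For $j\le n$, the bracket in the last sum is at most $-4\eta\|e_j\|^2+2\eta\|r\|^2$. For $j=m$ it equals $\frac{18}5\|r\|^2+8\eta S$, and $\pi_m\le a/4$. So this sum is at most $a\big(\frac{91}{100}\|r\|^2-2\eta S\big)$. Since $10\eta\le a/20$, the right-hand side is at most

$$-a\Big(G+\frac{4\|r\|^2+S/n}{100}\Big).$$

The assertion follows from (2.3) and $a\ge1/n$. □

**Lemma 3.3** *Let $D^2=m\sum_i\|u_i^{\rm in}-u_i^*\|^2+\|\lambda^{\rm in}-\lambda^*\|^2$. Then*

$$\mathcal E^0\le E:=144D^2+B^0 .$$

**Proof.** Quantities without the superscript "in" refer to time $0$. Put $\hat g_0=\hat\lambda^{\rm in}-r^{\rm in}$ and

$$\tau_i^2=\|\hat g_i\|^2+\sum_{j=1}^i\big(\|\hat u_j\|^2+2G_j\big),\qquad0\le i\le m .$$

The initial cycle gives $\hat u_i+\hat g_i=\hat u_i^{\rm in}+\hat g_{i-1}$. Hence

$$\tau_i^2-\tau_{i-1}^2=\|\hat u_i^{\rm in}+\hat g_{i-1}\|^2-\|\hat g_{i-1}\|^2 ,$$

and so $\tau_i\le\tau_{i-1}+\|\hat u_i^{\rm in}\|$. Every $\tau_i$ is therefore at most

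$$\tau=\|\hat\lambda^{\rm in}\|+2\sum_i\|\hat u_i^{\rm in}\|\le\sqrt5\,D .$$

It follows that $\|\hat g_i\|,\|w\|\le\tau$ and $\|e_j\|\le2\tau$. Also $\|r\|=\|\lambda^{\rm in}-\lambda\|\le2\tau$.

The sum over $j$ in (3.4) and the term $2\|w\|^2$ total at most $2\tau_m^2$. Furthermore,

$$F_m+\frac\Phi n\le\frac{\|w\|^2}2\le\frac{\tau^2}2,\qquad M-F_m\le4\tau^2,\qquad\langle r,w\rangle\le2\tau^2,\qquad8\eta S\le\frac4{25}\tau^2 .$$

Thus $V+8\eta S\le8.66\,\tau^2\le44D^2$. Finally,

$$\tfrac12\|p^0-h^*\|_H^2=100n\sum_{j\le n}\|\hat u_j^{\rm in}\|^2+40\|\hat u_m^{\rm in}+\hat\lambda^{\rm in}\|^2\le100D^2.\qquad\square$$

Summing (3.9), and writing $R_t$ for the residual at time $t$, we get

$$\mathcal E^t\le E\quad\text{for all }t,\qquad\sum_{t\ge0}\Big(G^t+\frac{R_t^2}{100}\Big)\le nE.\tag{3.13}$$

**Theorem 3.2** *For the proposed method, $\{u^t\}$ is bounded, $R_t\to0$ and $\theta(x^t)\to\theta^*$. The sequence $\{\lambda^t\}$ converges to the multiplier of a saddle point. Every cluster point of $\{x^t\}$ solves (1.1).*

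**Proof.** By (3.5) and (3.13), $(u^t,\lambda^t)$ is bounded and $R_t\to0$. By (3.3),

$$0\le\theta(x^t)-\theta^*-\langle\lambda^*,r^t\rangle\le G^t.\tag{3.14}$$

Hence $\theta(x^t)\to\theta^*$. Closedness of the $\theta_i$ and $\mathcal X_i$ gives the last assertion.

Let $\lambda'$ be a cluster point of $\{\lambda^t\}$. Along the corresponding subsequence, every $g_i^t$ tends to $\lambda'$. Summing (2.2) over $i$ and passing to the limit gives

$$\theta(y)-\theta^*\ge\Big\langle\lambda',\sum_iA_iy_i-b\Big\rangle\qquad\forall y\in\mathcal X_1\times\dots\times\mathcal X_m .$$

So $(x^*,\lambda')$ is a saddle point.

Let $\lambda''$ be a second cluster point. Applying (3.13) and (3.14) with both multipliers and subtracting, we find $\sum_t|\langle\lambda'-\lambda'',r^t\rangle|<\infty$. Each increment $\lambda^t-\lambda^{t-1}$ is $0$ or $-r^t$. Thus $\langle\lambda'-\lambda'',\lambda^t\rangle$ converges, which forces $\lambda'=\lambda''$. □

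### 3.3 Convergence of the primal sequence

If the $A_i$ have full column rank and the solution is unique, Theorem 3.2 gives $x^t\to x^*$. With several solutions, it does not exclude a slow drift among them. A small addition to the scores prevents this.

For $k=1,2,\dots$, create an *anchor* $c^k$ at time $2^k$, equal to the current $p$. After each later step, reset $c^k$ to $p$ if $\|p-c^k\|_H\ge1/k$. In the scores (3.1), replace $p$ by $p+y$, where

$$y=\sum_k2^{-k}(p-c^k)$$

and the sum runs over the existing anchors. The update of $p$ and the moves are unchanged. At time $t$ there are $O(\log t)$ anchors.

**Theorem 3.3** *With anchors, (3.13) and Theorem 3.2 remain valid, and each sequence $\{A_ix_i^t\}$ converges. If all $A_i$ have full column rank, $(x^t,\lambda^t)$ converges to a saddle point.*

**Proof.** Let $Q=\frac12\sum_k2^{-k}\|p-c^k\|_H^2$. It is zero at time $0$, and creating an anchor does not change it. Before resets, a step increases $Q$ by at most

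$$\langle p^+-p,y\rangle_H+\tfrac12\|p^+-p\|_H^2 .$$

By (3.2), the first term is exactly the change in $s_i-\bar s$ caused by $y$, so it is paid from $B$. The second term is absorbed by the last term of (3.9). Hence $\mathcal E+Q$ decreases by at least $(G+R^2/100)/n$ in each step. This gives (3.13) and Theorem 3.2.

Each reset of $c^k$ lowers $Q$ by at least $2^{-k-1}k^{-2}$. So each anchor is reset only finitely often, and $p^t$ eventually stays within $1/k$ of a fixed point. As $k$ is arbitrary, $\{p^t\}$ converges.

Take $\lambda^*=\lim\lambda^t$, and let $u'$ be a cluster point of $\{u^t\}$. Then $\sum_iu_i'=b$. By (2.2), for all times $t$ and $t'$,

$$F_i^{t'}-F_i^t\ge\langle\hat g_i^t,u_i^{t'}-u_i^t\rangle .$$

Let $t'\to\infty$ along the subsequence. Since $F_i^{t'}\to0$, we get $F_i^t\le\langle\hat g_i^t,u_i^t-u_i'\rangle$. Thus (3.3) holds with $u'$ in place of $u^*$ and with the same $F_i$. Lemmas 3.1 and 3.2 and Theorem 3.1 use no other property of $u^*$. So $\mathcal E+Q$, formed with $u'$, converges.

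Put $\Psi(v)=\frac12\sum_{j\le n}\|v_j\|^2+2\|v_m\|^2$. The energy $V$ formed with $u'$ equals $\Psi(u^t-u')+o(1)$. Let $u''$ be another cluster point. The terms $S$, $B$ and $Q$ are the same for $u'$ and $u''$, and $p^t$ converges. Therefore $\Psi(u^t-u')-\Psi(u^t-u'')$ converges. Its limit is both $-\Psi(u'-u'')$ and $\Psi(u'-u'')$, so $u'=u''$. □

## 4 Ergodic convergence rate and its optimality

We state the rate for a general penalty $\beta$. In the original scaling,

$$D^2=m\sum_i\|A_i(x_i^{\rm in}-x_i^*)\|^2+\beta^{-2}\|\lambda^{\rm in}-\lambda^*\|^2,\qquad E=144D^2+B^0 .$$

**Theorem 4.1** *Run the proposed method, with or without anchors. For $T\ge1$, let $\bar x=\frac1T\sum_{t=0}^{T-1}x^t$ and $\bar r=\sum_iA_i\bar x_i-b$. Then*

$$\|\bar r\|\le\frac{34(m-1)\sqrt E}T,\qquad|\theta(\bar x)-\theta^*|\le\frac{\beta(m-1)E}T+\|\lambda^*\|\,\|\bar r\|.\tag{4.1}$$

*Computing $\bar x$ takes $m+T-1$ subproblems in total.*

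**Proof.** Take $\beta=1$. By (2.1), convexity, (3.14) and (3.13),

$$0\le\theta(\bar x)-\theta^*-\langle\lambda^*,\bar r\rangle\le nE/T .$$

This gives the second bound.

For the first, split the times $t<T$ according to the latest move. The residuals at the times with $\ell=m$ are the successive decrements of the multiplier. Their sum is $\lambda^{\rm in}-\lambda^{T-1}$, whose norm is at most $D+\sqrt E\le\frac{13}{12}\sqrt E$.

At the other times $\pi_m=1/(4n-3)$. In every step, (2.4) and (3.2) give

$$w^+-w=-\mathbf 1_{i=m}\,r,\qquad5(p_m^+-p_m)=(\mathbf 1_{i=m}-\pi_m)\,r .$$

Adding these equations and summing over the steps, we obtain

$$\frac1{4n-3}\sum_{t<T,\ \ell\ne m}r^t=(w^0-w^T)+5(p_m^0-p_m^T).$$

By (3.5) and (3.13), $\|w^t\|\le\sqrt E$ and $\|p_m^t-h_m^*\|\le\sqrt{2E/5}$. Hence

$$T\|\bar r\|\le\Big((4n-3)\big(2+2\sqrt{10}\big)+\tfrac{13}{12}\Big)\sqrt E\le34n\sqrt E .$$

Undoing the scaling gives (4.1). □

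Take $B^0=0$ and $\lambda^{\rm in}=0$, and let $\rho^2=\sum_i\|A_i(x_i^{\rm in}-x_i^*)\|^2>0$. If $\lambda^*\ne0$, the choice $\beta=\|\lambda^*\|/(\sqrt m\rho)$ gives

$$\|\bar r\|=O\big(m^{3/2}\rho/T\big),\qquad|\theta(\bar x)-\theta^*|=O\big(m^{3/2}\rho\|\lambda^*\|/T\big),\tag{4.2}$$

with absolute constants. If $\lambda^*=0$, the first bound holds for every $\beta$. Two-block ADMM applied to a product-space reformulation [1, Section 7.3] reaches the same order, but with different subproblems.

We now show that the first bound in (4.2) is best possible. Consider problems with $\theta_i=0$, $A_i=I$ and linear subspaces $\mathcal X_i$. Here $\lambda^*=0$ is a multiplier, and each subproblem is an evaluation of the orthogonal projection $P_i$ onto $\mathcal X_i$.

**Theorem 4.2** *Let $T\ge m\ge2$ and $N\ge3T+1$. Consider any deterministic method that knows $b$, evaluates $T$ projections $P_iy$ with adaptively chosen $i$ and $y\in\mathbb R^N$, and then returns $x_1,\dots,x_m$. There is a problem of the above form, with a solution $x^*\ne0$, on which*

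$$\Big\|\sum_iP_ix_i-b\Big\|\ge\frac{m^{3/2}}{21\,T}\Big(\sum_i\|x_i^*\|^2\Big)^{1/2}.$$

**Proof.** Let $q=\lfloor m/2\rfloor$ and $K=\lceil T/q\rceil$. Divide the queries into $K$ consecutive stages of at most $q$ queries each. Let $b=v_0$ be a unit vector. We choose index sets $I_k$ and vectors $v_k$ as the method runs.

In stage $k$, answer a query $(i,y)$ with the projection of $y$ onto

$$Y_i^k=\operatorname{span}\{v_{j-1}-v_j:\ 1\le j<k,\ i\in I_j\}.$$

At the end of the stage, let $I_k$ consist of $m-q$ blocks that were not queried in it. Choose a unit vector $v_k$ orthogonal to $v_0,\dots,v_{k-1}$ and to all points queried so far. For $k=K$, choose it orthogonal to the returned points as well. The dimension allows this. Finally, let $I_{K+1}$ be the complement of $I_K$, put $v_{K+1}=0$, and define

$$\mathcal X_i=\operatorname{span}\{v_{j-1}-v_j:\ 1\le j\le K+1,\ i\in I_j\}.$$

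Suppose $(i,y)$ was queried in stage $k$. Then $i\notin I_k$, so $\mathcal X_i$ is the orthogonal sum of $Y_i^k$ and a subspace of $\operatorname{span}\{v_k,\dots,v_K\}$. The latter is orthogonal to $y$. Hence every answer was the true projection $P_iy$.

A solution is given by

$$x_i^*=\sum_{j:\,i\in I_j}\frac{v_{j-1}-v_j}{|I_j|},\qquad\text{with}\qquad\sum_i\|x_i^*\|^2\le4\sum_{j=1}^{K+1}\frac1{|I_j|}\le\frac{4(K+1)}q .$$

Let $v=v_0+\dots+v_K$. If $i\in I_K$, then $\mathcal X_i\perp v$. If $i\notin I_K$, then $x_i\perp v_K$ implies $P_ix_i\in Y_i^K$, and $Y_i^K\perp v$. Thus $\langle\sum_iP_ix_i-b,v\rangle=-1$, and

$$\Big\|\sum_iP_ix_i-b\Big\|\ge\frac1{\sqrt{K+1}}\ge\frac{\sqrt q}{2(K+1)}\Big(\sum_i\|x_i^*\|^2\Big)^{1/2}.$$

It remains to use $K+1\le2T/q$ and $q\ge m/3$. □

Consequently, no deterministic correction step can improve the worst-case infeasibility bound in (4.2) by more than an absolute constant.

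## 5 Non-ergodic convergence rates

The residual $R_t$ is available at every step and can serve as a stopping criterion. We return to the scaling $\beta=1$.

**Theorem 5.1** *With or without anchors,*

$$\min_{0\le t<T}R_t^2\le\frac{100(m-1)E}T,\qquad\text{and}\qquad\min_{0\le t<T}R_t^2=o(1/T).$$

**Proof.** The first bound follows from (3.13). For the second, bound the minimum by the mean over $T/2\le t<T$, and use that the tails of $\sum_tR_t^2$ tend to zero. □

A linear rate follows under an error bound if $p$ is restarted. Suppose there are $\kappa,\varepsilon>0$ such that every state with $R\le\varepsilon$ has a saddle point satisfying

$$\sum_i\|u_i-u_i^*\|^2+\|\lambda-\lambda^*\|^2\le\kappa^2R^2.\tag{5.1}$$

This holds when the $\theta_i$ are piecewise linear-quadratic and the $\mathcal X_i$ are polyhedral. In that case, the map from $(r,e)$ to the pairs $(x,\lambda)$ that have residual $r$ and satisfy (2.2) with $g_i=\lambda-e_i$ is a polyhedral multifunction. Such maps are locally upper Lipschitz at every point [18].

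A *restart* sets $p=h$ and $B=0$, and changes nothing else.

**Theorem 5.2** *Assume (5.1). Run the method without anchors. Restart at time $0$, and whenever $R$ is at most half its value at the previous restart. Then $(u^t,\lambda^t)$ converges and $R_t\to0$, both R-linearly.*

**Proof.** If $R=0$ at some time, then $(u,\lambda)$ stays fixed by Lemma 2.1. Otherwise Theorem 3.1 shows that each restart is followed by another. So the restarts eventually occur with a residual $\tilde R\le\varepsilon$.

At such a restart, choose a saddle point as in (5.1). Since $\hat g_i=\hat\lambda-e_i$ and $0\le F_m\le G_m$, we have $\mathcal E\le C\tilde R^2$, where $C$ depends only on $m$ and $\kappa$. Until the next restart, each $R_t^2$ exceeds $\tilde R^2/4$. By (3.9), their sum is at most $100nC\tilde R^2$. So the next restart comes within $400nC$ moves.

During these moves $R_t=O(\tilde R)$, and by (3.5) the point $(u^t,\lambda^t)$ stays within $\sqrt{2C}\,\tilde R$ of $(u^*,\lambda^*)$. Since $\tilde R$ is at least halved at each restart, both assertions follow. □

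## 6 Conclusions

The steps of the direct extension of ADMM solve every separable convex problem with a saddle point and solvable subproblems, provided that their order responds to the iterates. The penalty is arbitrary, the multiplier step has unit length, and no iterate is corrected. The ergodic rate is $O(1/t)$ in the total number of subproblems. The infeasibility bound has the best order in both $t$ and $m$ that a deterministic method can achieve.

The selection costs $O(mN)$ operations per move, which may matter when there are many cheap blocks. We give no a priori bound on the time between two visits to a block. Theorem 5.1 concerns the best iterate. We have not proved a rate for the last iterate in general, or a linear rate without restarts, and we report no numerical experiments.

## Appendix. When can the method coincide with the direct extension?

The appendix of [10] suggests that the direct extension works well because an expression containing (1.3) is usually positive. That expression depends on the unknown solution. The scores give a substitute that is computed from the iterates alone.

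Run the direct extension, update $p$ by (3.2), and ignore the test in step 1. Let $C_T$ be the sum of $s_i-\bar s$ over the first $T$ steps, with $C_0=0$. The lazy rule reproduces the direct extension forever if and only if $B^0\ge\sup_TC_T$.

**Theorem A.1** *Fix any saddle point. Along the direct extension, $\sup_TC_T<\infty$ if and only if $(u^t,\lambda^t)$ is bounded and $\sum_t(G^t+R_t^2)<\infty$. In that case the conclusions of Theorems 3.2, 4.1 and 5.1 hold for the direct extension, with $B^0=\sup_TC_T$. The condition holds whenever $\sum_tR_t<\infty$.*

**Proof.** If the supremum is finite, the direct extension is a run of the proposed method with $B^0=\sup_TC_T$. So (3.13) and the stated theorems apply.

Conversely, assume boundedness and summability. Under move $m$, each of the two bounds on $F_m^+-F_m$ used in Lemma 3.2 has slack at most $\langle\lambda^+-\lambda,\delta\rangle\le\|r\|^2$. Hence (3.6) is an equality up to $O(R^2)$. Put $W=V+\frac12\|p-h^*\|_H^2$. Together with (3.10), this gives

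$$s_i-\bar s=W^+-W+aG+O(R^2),$$

where the constants depend only on $m$. The energy $V$ is bounded, so it suffices to show that $p$ is bounded.

The vector $d_j$ is the change in $\lambda-r$ since the latest minimization in block $j$. At a fixed position in the cycle, it is therefore a fixed signed sum of the latest increments of $u_1,\dots,u_m$ and $\lambda$. Each of these variables is updated once per cycle, so the sum of $d_j$ over successive cycles telescopes and is bounded. The coefficient $\mathbf 1_{j=i}-\pi_j$ depends only on the position in the cycle. By (3.2), $p$ is bounded.

Finally, suppose $\sum_tR_t<\infty$. By Lemma 2.1, $(u^t,\lambda^t)$ is bounded. Then (3.7) gives $G^t=O(R_t)$, and the condition follows. □

In particular, whenever the direct extension converges linearly, the lazy rule with a sufficiently large budget leaves it unchanged.
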